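# The Resolution Limit of Inverse Realized Laplace Transforms Under Leverage and Jumps

Claude

*Autonomous unpublished manuscript*

This article determines how accurately a stationary volatility density can be recovered from the realized Laplace transform. The price is sampled $n$ times per unit of time over a span $T=n^{\tau+o(1)}$, its jumps have activity at most $\beta$, and its leverage correlation has absolute value $\rho>0$. Volatility is mixing, its relative increments have mean square at most proportional to the lag, and some moment conditions hold. We consider all estimators that are functions of the transform. For log-volatility densities in a ball of smoothness $s>1/2$ and sufficiently large radius $L$, their minimax $L_2$ risk is asymptotic to $L(r^*\log n)^{-s}$, where
$$r^*=\min\Big\{\frac{1+\tau}{\pi},\ \frac{2-\beta}{\pi},\ \frac{1}{2\arcsin\rho^2}\Big\}.$$
For classes of analytic densities the risk is polynomial, and we find its exponent, which also involves $\arcsin\rho^2$. The estimator of Todorov and Tauchen attains both limits once it is retuned. The lower bounds do not apply to estimators that use the time order of the returns.

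KEY WORDS: High-frequency data; Ill-posed problems; Leverage effect; Mellin transform; Minimax lower bound; Stochastic volatility.

## 1. INTRODUCTION

Most statistical work on high-frequency prices takes the log-price to be an Itô semimartingale,
$$dX_t=\alpha_t\,dt+\sqrt{V_t}\,dW_t+dJ_t, \tag{1}$$
with drift $\alpha$, spot variance $V$, Brownian motion $W$, and jump part $J$. Dependence between $V$ and $W$ is known as leverage.

Todorov and Tauchen (2012), henceforth TT, estimate the marginal density of $V$ in this model. They average cosines of rescaled returns to form the realized Laplace transform, and invert it with the regularized kernel of Kryzhniy (2003). The regularization parameter $R$ is, in effect, the highest frequency of the log-volatility density that the estimator recovers. With mesh $1/n$, span $T=n^\tau$, and jump activity $\beta$, their theory allows $R$ up to $\pi^{-1}\min\{\tau,1-\beta/2\}\log n$. It permits leverage, and its bounds do not depend on how strong the leverage is.

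This article asks how far any inversion of the transform, linear or not, can go. For densities of finite smoothness the answer is the frequency $r^*\log n$ given in the abstract. The three terms in $r^*$ come from sampling noise, jumps, and leverage. Thus leverage is free below a critical correlation and costly above it. With finitely active jumps and $T\ge n$, the critical value is $2^{-1/4}\approx0.84$. For analytic densities, leverage can change the exponent of the rate.

The arcsine has a geometric explanation. Write a standardized return as $\rho G+\sqrt{1-\rho^2}\,G'$, where $G$ and $G'$ are independent standard normal variables and volatility can react to $G$ only. Weighting by $\exp(zG^2)$, with $z$ complex, makes the return Gaussian with the complex variance $1-\rho^2+\rho^2/(1-2z)$. As the weight ranges over square-integrable choices, this variance fills the disc with center $1$ and radius $\rho^2$, in which arguments reach $\arcsin\rho^2$. Inversion at frequency $R$ raises variances to the power $iR$. A volatility reaction of size $n^{-1/2}$ is therefore magnified to $n^{-1/2}\exp(R\arcsin\rho^2)$. We show that no admissible reaction is magnified at a faster exponential rate. We also construct reactions that cancel the trace left in the transform by an oscillation of the volatility density.

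The closest lower bounds concern independent observations. Fan (1991) obtained logarithmic rates for deconvolution with supersmooth noise, and TT argue for optimality by comparison with that result. Efromovich (1997) and Butucea and Tsybakov (2008) found exact constants in such problems. Belomestny and Schoenmakers (2014) studied $N$ independent copies of a Brownian motion stopped at an independent time. For analytic densities they obtained the rate $N^{-\gamma/(\pi+2\gamma)}$ up to logarithms, which corresponds to our sampling term with $N=nT$. We borrow from the last two works the device of perturbing a density by a localized oscillation. These results do not cover persistent volatility, leverage, or jumps.

For high-frequency data, Van Es, Spreij, and Van Zanten (2003) and Brenner Miguel (2022) analyze deconvolution estimators, and Li, Todorov, and Tauchen (2016) apply Laplace inversion to occupation times. The order $n^{\beta/2-1}$ behind our jump term appears, up to logarithms, in Jacod and Reiss (2014). Li, Todorov, and Tauchen (2013) obtain polynomial rates for occupation densities from local blocks of returns. Their method uses the time order, which the realized Laplace transform discards. Our results describe the limits of the transform and make no claim about the full price record.

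Section 2 gives the assumptions and theorems, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. MAIN RESULTS

### 2.1 Setup and Definitions

The process (1) is defined on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. Fix $\beta\in[0,2)$, $\rho\in(0,1]$, and a constant $K$.

**Assumption A.** The following hold for all $t\ge0$ and $0\le h\le1$.

A1. The jump measure has compensator $\nu_t(dx)\,dt$. If $\beta<1$, then $J$ is the sum of its jumps. If $\beta\ge1$, the jumps of size at most one are compensated. Moreover,
$$\mathbb E\Big[(1+V_t^{-1})\Big(\alpha_{t+h}^2+\int(|x|^\beta\wedge1)\,\nu_{t+h}(dx)\Big)\Big]\le K .$$

A2. The process $V$ is positive, càdlàg, adapted, and stationary, with strong mixing coefficients $\alpha^{\rm mix}$, and
$$\mathbb E(V_0+V_0^{-1})\le K,\qquad \int_0^\infty\alpha_u^{\rm mix}\,du\le K,\qquad \mathbb E(V_{t+h}/V_t-1)^2\le Kh .$$

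A3. We have $W=\rho B+\bar\rho B'$, where $\bar\rho=\sqrt{1-\rho^2}$ and $(B,B')$ is a planar $(\mathcal F_t)$-Brownian motion. The increments of $B'$ after time $t$ are independent of $\mathcal F_t\vee\sigma(B,\alpha,V,J)$.

We write $\beta=-\infty$ for the class in which $\alpha=0$ and $J=0$, and then read $n^{\beta/2-1}$ as zero.

Condition A3 covers the usual models with correlation $\pm\rho$, and it is no restriction when $\rho=1$. Assumption A and the corresponding assumption of TT are not nested. We need no conditional moment bounds, but we measure increments relative to the level of volatility.

Let $f$ be the density of $V_0$ and $g(y)=e^yf(e^y)$ that of $\log V_0$. Put
$$g^*(\lambda)=\int e^{i\lambda y}g(y)\,dy,\qquad \|g\|_{>r}^2=\frac1{2\pi}\int_{|\lambda|>r}|g^*(\lambda)|^2d\lambda .$$

**Assumption B.** We have $\|g\|_{>r}\le\psi(r)$ for all $r\ge1$, with one of the following choices.

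B1. $\psi(r)=Lr^{-s}$ with $s>1/2$. In this case we set $\gamma=0$.

B2. $\psi(r)=Le^{-\gamma r}$ with $0<\gamma\le\pi$.

To keep the classes from being degenerate, we take $K$ larger than an absolute constant. We also take $L$ so large that the standard normal density $\varphi$ satisfies $\|\varphi\|_{>r}\le\psi(r)/2$ for all $r\ge1$.

Let $n$ and $T$ be integers, $N=nT$, and $Z_j=\sqrt n\,(X_{j/n}-X_{(j-1)/n})$. The realized Laplace transform and the estimator of TT are
$$\widehat{\mathcal L}(u)=\frac1N\sum_{j=1}^N\cos(\sqrt{2u}\,Z_j),\qquad \widehat f_R(x)=\int_0^\infty\widehat{\mathcal L}(u)\,\Pi(R,xu)\,du . \tag{2}$$
We use two facts about the kernel (TT, equations (6)–(8) and Appendix A.2). For each $R$ and $\iota>0$ it is $O(x^{1/2-\iota}\wedge x^{-3/2+\iota})$, and
$$\int_0^\infty e^{-uv}\,\Pi(R,xu)\,du=\frac{2\sqrt{vx}\,\sin(R\log(v/x))}{\pi(v^2-x^2)} . \tag{3}$$

Define $f_R$ by replacing $\widehat{\mathcal L}(u)$ with $\mathbb Ee^{-uV_0}$ in (2). Let $\widehat g_R$ and $g_R$ be the corresponding functions on the log scale. Our loss is $\|\widehat g-g\|_2$, whose square equals $\int x(\widehat f-f)^2dx$. Up to a constant, this dominates the weighted loss in equation (12) of TT. The minimax risk is
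$$\mathcal R_n=\inf_{\widetilde g}\ \sup\ \mathbb E\|\widetilde g-g\|_2 .$$
The infimum is over all measurable functions of $\widehat{\mathcal L}$, and the supremum is over all models satisfying Assumptions A and B.

### 2.2 The Limit of Laplace Inversion

Throughout, $\omega=\arcsin\rho^2$. The first theorem bounds the error of the TT estimator.

**Theorem 1.** The following hold uniformly under Assumptions A and B.

(a) As $R\to\infty$, we have $\|g_R-g\|_2\le(1+o(1))LR^{-s}$ under B1, and $\|g_R-g\|_2=O(\sqrt R\,e^{-\gamma R})$ under B2.

(b) For each $\varepsilon>0$ there is $C$ such that, for $R\ge1$, $n\ge2$, and $T\ge1$,
$$\mathbb E\|\widehat g_R-g_R\|_2\le C\Big\{\sqrt{\frac RT}+\frac{e^{\pi R/2}}{\sqrt{nT}}+e^{\varepsilon R}\log n\,\Big(n^{\beta/2-1}e^{\pi R/2}+n^{-1/2}e^{\omega R}\Big)\Big\}. \tag{4}$$

The finite span contributes $\sqrt{R/T}$, with no exponential factor. The error from volatility moving within a sampling interval is magnified at the rate $\omega$, which is less than $\pi/2$ unless $\rho=1$. The next theorem shows that no use of the transform can avoid the obstacles in (4).

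**Theorem 2.** Let $n\to\infty$ with $\log T/\log n\to\tau\in(0,\infty)$, and set
$$r^*=\min\Big\{\frac{1+\tau}{\pi+2\gamma},\ \frac{2-\beta}{\pi+2\gamma},\ \frac1{2\omega+2\gamma}\Big\}. \tag{5}$$

(a) Under Assumptions A and B1, $\ \mathcal R_n=(1+o(1))\,L\,(r^*\log n)^{-s}$.

(b) Under Assumptions A and B2, $\ \mathcal R_n=n^{-\min\{\gamma r^*,\,\tau/2\}+o(1)}$.

The estimator $\widehat g_R$ attains (a) when $R/\log n$ increases to $r^*$ slowly enough. It attains (b) when $R=r^*\log n$.

The models that give the third term of (5) are continuous martingales, so this term is due to leverage alone. In the models that give the first two terms, $V$ is independent of $W$. As usual in minimax arguments, these models depend on $n$. Their jumps and their reactions to $B$ are also tied to the sampling grid, although $V$ is stationary in continuous time.

In case (a), the minimax mean integrated squared error is asymptotic to $L^2(r^*\log n)^{-2s}$. The lower bound follows from Jensen's inequality. For the upper bound, project $\widehat g_R$ onto the $L_2$ ball of radius $1+L$, which contains $g$. The squared error is then at most $\|g_R-g\|_2^2+C\|\widehat g_R-g_R\|_2$. By (4), the last term has polynomially small mean whenever $R=r\log n$ with $r<r^*$.

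## 3. EXAMPLES

Consider first B1, and let $m=\min\{1+\tau,2-\beta\}$. If $m\le1$, leverage never affects the limit. If $m>1$, it does so exactly when
$$\rho^2>\sin\frac{\pi}{2m}.$$
For continuous martingales $m=1+\tau$, so every nonzero correlation matters once the span is long enough.

Next consider B2. The Gamma and inverse-Gaussian laws used in the simulations of TT satisfy B2 for every $\gamma<\pi/2$, with suitable $L$. Indeed, their densities on the log scale are analytic in the strip $|\operatorname{Im}y|<\pi/2$ and integrable along its horizontal lines. Whenever Assumption A holds, the TT estimator can therefore be tuned to converge polynomially for these laws. At the boundary value $\gamma=\pi/2$, with $\beta=0$ and $\tau\ge1$, Theorem 2 gives
$$\mathcal R_n=n^{-\pi/(2\pi+4\arcsin\rho^2)+o(1)} .$$
The exponent decreases strictly from $1/2$ to $1/4$ as $\rho$ increases.

*Table 1. Values given by Theorem 2 for $\beta=0$ and $\tau\ge1$*

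| $\rho$ | 0.3 | 0.5 | 0.7 | $2^{-1/4}$ | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\pi r^*$ under B1 | 2 | 2 | 2 | 2 | 1.66 | 1 |
| Exponent under B2, $\gamma=\pi/2$ | 0.473 | 0.431 | 0.377 | 0.333 | 0.312 | 0.250 |

For comparison, the range of $R$ allowed by TT corresponds to the value 1 throughout the first row.

## 4. CONCLUSION

Under Assumptions A and B, no function of the realized Laplace transform improves on a properly tuned Kryzhniy inversion. This holds for the leading constant under finite smoothness and for the exponent under analyticity. Leverage enters both limits through $\arcsin\rho^2$. The angle reflects the second-moment condition in A2, and smaller classes, such as a fixed parametric family, may allow finer resolution. Choosing $R$ without bounds on $\beta$ and $\rho$ remains open.

## APPENDIX: PROOFS

The positive constants $C$ and $c$ may change from line to line and do not depend on $n$, $T$, or $R$. The variable $G$ is standard normal.

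### A.1 Mellin Transforms

Let $\chi(\lambda)=\mathbb E|G|^{2i\lambda}=2^{i\lambda}\Gamma(\tfrac12+i\lambda)/\sqrt\pi$, so that $|\chi(\lambda)|^{-2}=\cosh\pi\lambda$. We set $|0|^{2i\lambda}=0$. For $0<\operatorname{Re}\zeta<1$,
$$\int_0^\infty\{\cos(\sqrt{2u}\,z)-1\}\,u^{-1-\zeta}du=\Gamma(-\zeta)\,\frac{|z|^{2\zeta}}{\mathbb E|G|^{2\zeta}} . \tag{A.1}$$
Indeed, the left side is a multiple of $|z|^{2\zeta}$ by scaling. The multiple is found by putting $z=G$ and taking expectations.

**Lemma 1.** With $m_R(\lambda)=\sinh\pi R/(\cosh\pi R-i\sinh\pi\lambda)$, we have
$$g_R^*=m_R\,g^*,\qquad \widehat g_R^{\,*}(\lambda)=\frac{m_R(\lambda)}{N\chi(\lambda)}\sum_{j=1}^N|Z_j|^{2i\lambda}.$$

*Proof.* By (3), $g_R$ is the convolution of $g$ with $e^{y/2}\sin(Ry)/(\pi\sinh y)$. The first claim follows from the classical integral
$$\int e^{(\zeta+1/2)y}\frac{\sin Ry}{\pi\sinh y}\,dy=\frac{\sinh\pi R}{\cosh\pi R-\sin\pi\zeta},\qquad -\tfrac32<\operatorname{Re}\zeta<\tfrac12 . \tag{A.2}$$

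Letting $v\downarrow0$ in (3) shows that $\Pi(R,\cdot)$ integrates to zero. We may therefore subtract 1 from $e^{-uv}$ in (3) and from the cosines in (2). Let $0<\operatorname{Re}\zeta<1/2$. Integrating (3) at $v=1$ against $x^\zeta dx$ shows, by Fubini's theorem, that $\Gamma(-\zeta)\int x^\zeta\Pi(R,x)\,dx$ equals (A.2).

By (A.1), $\int x^\zeta\widehat f_R(x)\,dx$ then equals (A.2) multiplied by $N^{-1}\sum_j|Z_j|^{2\zeta}/\mathbb E|G|^{2\zeta}$. This product is analytic and decays exponentially on $0\le\operatorname{Re}\zeta\le1/4$. We can thus move the inversion contour to $\operatorname{Re}\zeta=0$. ∎

Define $F_\lambda(x,a)=\mathbb E|x+\sqrt a\,G|^{2i\lambda}/\chi(\lambda)$ and $F_\lambda(x)=F_\lambda(x,1)$. Then $F_\lambda(x,a)=a^{i\lambda}F_\lambda(x/\sqrt a)$. The formula for absolute normal moments gives $F_\lambda(x)={}_1F_1(-i\lambda;\frac12;-x^2/2)$, which is entire in $\lambda$. Using $(|\lambda|)_k/k!\le2^{|\lambda|+k}$ and $(\frac12)_k\ge k!/2^k$ in the series gives
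$$|F_\lambda(x)|\le2^{|\lambda|}e^{2x^2},\qquad\lambda\in\mathbb C . \tag{A.3}$$

For $0<\theta<\pi/2$, put
$$q(\theta)=\frac{1-\sin\theta}{4\sin\theta},\qquad \kappa(\theta)=-\frac{q(\theta)}{q'(\theta)}=\frac{\sin\theta\,(1-\sin\theta)}{\cos\theta}<\sin\theta .$$

**Lemma 2.** Fix $\theta\in(0,\pi/2)$, and write $q=q(\theta)$ and $\kappa=\kappa(\theta)$.

(a) For real $\lambda$ and $x$,
$$|F_\lambda(x)|+|F_\lambda'(x)|\le C(1+|\lambda|)^{1/2}(1+|x|)\,e^{\theta|\lambda|+qx^2}.$$

(b) Fix $\iota>0$ and let $\mathcal I=\{x:|qx^2-\kappa R|\le\iota R\}$. For large $R$ and $0<\delta\le R^{-2}$,
$$\int_{\mathcal I}|F_R(x)|e^{-qx^2}dx\ge ce^{\theta R},\qquad \int_{\mathcal I}|F_R(x,1+\delta)-F_R(x)|e^{-qx^2}dx\ge c\delta e^{\theta R}.$$

*Proof.* (a) Put $z=x+G$ in (A.1), take expectations, differentiate in $x$, and let $\zeta\to i\lambda$. This gives
$$F_\lambda'(x)=-\frac{\sqrt2}{\Gamma(-i\lambda)}\int_0^\infty\sin(\sqrt{2u}\,x)\,e^{-u}u^{-1/2-i\lambda}du .$$
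Rotate the contour to $\arg u=-\operatorname{sign}(\lambda)(\pi/2-\theta)$ and write $|u|=v^2$. On this ray $|u^{-i\lambda}|=e^{-(\pi/2-\theta)|\lambda|}$, and
$$|\sin(\sqrt{2u}\,x)e^{-u}|\le\exp\{v|x|\sqrt{1-\sin\theta}-v^2\sin\theta\}.$$
The integral of the right side over $v$ is at most $Ce^{qx^2}$. Since $|\Gamma(-i\lambda)|^{-2}=\lambda\sinh(\pi\lambda)/\pi$, we get $|F'_\lambda(x)|\le C|\lambda|^{1/2}e^{\theta|\lambda|+qx^2}$. The bound on $F_\lambda$ follows from $F_\lambda(0)=1$.

(b) For $w>0$, and hence by analytic continuation for $\operatorname{Re}w>0$,
$$\int F_R(x,a)\,\frac{e^{-x^2/(2w)}}{\sqrt{2\pi w}}\,dx=(a+w)^{iR}.$$
The condition $\operatorname{Re}(1/(2w))=q$ places $1+w$ on the circle with center $1+1/(4q)$ and radius $1/(4q)$. The ratio of radius to center is $\sin\theta$, so we can choose $w$ with $\arg(1+w)=-\theta$. Then
$$|(1+w)^{iR}|=e^{\theta R},\qquad |(1+\delta+w)^{iR}-(1+w)^{iR}|\ge c\delta Re^{\theta R}.$$
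This proves both inequalities with $\mathbb R$ in place of $\mathcal I$.

Now apply (a) at another angle $\theta'$. The first integrand, and the second divided by $\delta$, are at most a polynomial in $(R,|x|)$ times $\exp\{\theta'R+(q(\theta')-q)x^2\}$. As $\theta'\to\theta$, this exponent equals
$$\theta R+(\theta'-\theta)\{R-(1+o(1))\,qx^2/\kappa\}.$$
Fix $\theta'$ slightly above $\theta$ for the region $qx^2>(\kappa+\iota)R$, and slightly below $\theta$ for the region $qx^2<(\kappa-\iota)R$. The exponent is then at most $\theta R-c(R+x^2)$, so the complement of $\mathcal I$ is negligible. ∎

### A.2 Proof of Theorem 1 and of the Upper Bounds in Theorem 2

Fix $j$ and put $t=(j-1)/n$ and $Y=Z_j/\sqrt{V_t}$. Define
$$D_j(\lambda)=\mathbb E(|Y|^{2i\lambda}\mid\mathcal F_t)/\chi(\lambda)-1 .$$

**Lemma 3.** For each $\theta>\omega$ there are random variables $\Lambda_1,\Lambda_2\ge0$ such that, for all real $\lambda$,
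$$|D_j(\lambda)|\le(1+\lambda^2)\big(\Lambda_1e^{\theta|\lambda|}+\Lambda_2e^{\pi|\lambda|/2}\big),$$
where $\mathbb E\Lambda_1\le Cn^{-1/2}\log n$ and $\mathbb E\Lambda_2\le Cn^{\beta/2-1}\log n$.

*Proof. Case 1: $\rho=1$ or $\beta\ge1$.* Let $\Delta(\xi)=\mathbb E(e^{i\xi Y}\mid\mathcal F_t)-e^{-\xi^2/2}$ and $Y_h=\sqrt{n/V_t}\,(X_{t+h/n}-X_t)$. Apply Itô's formula to $\exp\{i\xi Y_h-\xi^2(1-h)/2\}$ on $0\le h\le1$. By A1 and A2,
$$\mathbb E|\Delta(\xi)|\le C\big\{(|\xi|+\xi^2)n^{-1/2}+(1+\xi^2)n^{\beta/2-1}\big\}\int_0^1e^{-\xi^2(1-h)/2}dh\le C\epsilon_n$$
uniformly in $\xi$, where $\epsilon_n=n^{-1/2}+n^{\beta/2-1}$.

Let $H_\lambda(z)=2z^2e^{-z^2}|z|^{2i\lambda}$. Then
$$|z|^{2i\lambda}=\int_{1/n}^na^{2i\lambda}H_\lambda(z/a)\,\frac{da}a+|z|^{2i\lambda}\big(1-e^{-z^2/n^2}+e^{-n^2z^2}\big).$$
The last bracket is nonnegative and has mean $O(1/n)$ at $z=G$. By the bound on $\Delta$, it has mean $O(\epsilon_n)$ at $z=Y$.

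Two integrations by parts give $|H_\lambda^*(\xi)|\le C(1+\lambda^2)/(1+\xi^2)$. The conditional mean of the integral term at $Y$ thus differs from its mean at $G$ by at most
$$C(1+\lambda^2)\int_{1/n}^n\int\frac{|\Delta(\xi/a)|}{1+\xi^2}\,d\xi\,\frac{da}a .$$
Hence $|D_j(\lambda)|\le(1+\lambda^2)\Lambda e^{\pi|\lambda|/2}$ with $\mathbb E\Lambda\le C\epsilon_n\log n$. If $\beta\ge1$, take $(\Lambda_1,\Lambda_2)=(0,\Lambda)$. Otherwise $\omega=\pi/2$, and we take $(\Lambda_1,\Lambda_2)=(\Lambda,0)$.

*Case 2: $\rho<1$ and $\beta<1$.* We may assume $\theta<\pi/2$. With integrals over $(t,t+1/n]$, set
$$A=\frac n{V_t}\int V_u\,du,\qquad G_0=\sqrt n\int dB,\qquad (M,P,Q)=\sqrt{\frac n{V_t}}\Big(\int\sqrt V\,dB,\ \int\alpha_u\,du,\ \int dJ\Big).$$
Conditions A1 and A2 give
$$\mathbb E\{(A-1)^2+(M-G_0)^2+P^2\}\le C/n,\qquad \mathbb E(|Q|\wedge1)\le Cn^{\beta/2-1}. \tag{A.4}$$

By A3, the law of $Y$ given $\mathcal F_t\vee\sigma(B,\alpha,V,J)$ is $\mathcal N(\rho M+P+Q,\bar\rho^2A)$. Replace $P+Q$ by $\widetilde P=P\,1\{|P|\le1,\,A\ge1/2\}$. In total variation, this changes the law by at most
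$$C\big(1\{|P|>1\text{ or }A<1/2\}+|Q|\wedge1\big),$$
and it changes nothing when $\beta=-\infty$. By (A.4), this error supplies $\Lambda_2$.

We have $\mathbb E\{F_\lambda(\rho G_0,\bar\rho^2)\mid\mathcal F_t\}=1$. Put $S=M/\sqrt A$ and note that
$$|S-G_0|\le|S||A-1|+|M-G_0|,\qquad |A^{i\lambda}-1|\le C(1+|\lambda|)|A-1| .$$
The value of $\omega$ enters through the relation $q(\theta)\rho^2/\bar\rho^2<q(\omega)\rho^2/\bar\rho^2=1/4$. Since $\widetilde P/\sqrt A$ is bounded, Lemma 2(a) gives, for some $b<1/4$,
$$|F_\lambda(\rho M+\widetilde P,\bar\rho^2A)-F_\lambda(\rho G_0,\bar\rho^2)|\le C(1+\lambda^2)e^{\theta|\lambda|}\big(|A-1|+|M-G_0|+|P|\big)\big(e^{bS^2}+e^{bG_0^2}\big).$$
By (A.4) and the Cauchy–Schwarz inequality, this supplies $\Lambda_1$, provided that $\mathbb Ee^{2bS^2}\le C$.

For that bound we use the method of mixtures (de la Peña, Klass, and Lai 2004). Integrate $\mathbb E\exp(vM-v^2A/2)\le1$ against the finite measure $dv/\{|v|(1+\log^2|v|)\}$. Keep only those $v$ that have the sign of $S$ and satisfy $|S|+1\le|v|\sqrt A\le|S|+2$. This yields
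$$\mathbb E\big[e^{S^2/2}(1+|S|)^{-2}(1+\log^2A)^{-1}\big]\le C .$$
By A2 and the Cauchy–Schwarz and Jensen inequalities, $\mathbb E(A^{1/2}+A^{-1/2})\le C$. So every moment of $\log A$ is bounded. As $2b<1/2$, Hölder's inequality completes the proof. ∎

We now prove Theorem 1. For $R\ge1$,
$$|m_R(\lambda)|\le1\wedge Ce^{\pi(R-|\lambda|)},\qquad |1-m_R(\lambda)|\le1\wedge Ce^{\pi(|\lambda|-R)} .$$
Under B1, splitting at $|\lambda|=R-\sqrt R$ gives $\|g_R-g\|_2\le\psi(R-\sqrt R)+Ce^{-\pi\sqrt R}$. Under B2, each unit interval of frequencies below $R$ contributes at most $Ce^{-2\gamma R}$ to the squared norm, and so does the set $|\lambda|>R$. This proves (a).

For (b), Lemma 1 shows that $\widehat g_R^{\,*}-g_R^*$ is $m_R$ times
$$\Big\{\frac1N\sum_jV_{(j-1)/n}^{i\lambda}-g^*(\lambda)\Big\}+\frac1N\sum_j\frac{|Z_j|^{2i\lambda}-\mathbb E(|Z_j|^{2i\lambda}\mid\mathcal F_{(j-1)/n})}{\chi(\lambda)}+\frac1N\sum_jV_{(j-1)/n}^{i\lambda}D_j(\lambda).$$
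The first term has mean square at most $C/T$, by the covariance inequality for bounded mixing variables. The second is an average of martingale differences and has mean square at most $\cosh(\pi\lambda)/N$. Integrating these bounds against $|m_R|^2$ gives the first two terms of (4). For the third term, use the triangle inequality in $L_2(d\lambda)$ and Lemma 3 with $\theta=\omega+\varepsilon/2$, where we may assume $\varepsilon<1$. This proves (b).

Under B1, the right side of (4) is polynomially small when $R=r\log n$ with $r<r^*$. Under B2 with $R=r^*\log n$, it is at most $n^{-\min\{\gamma r^*,\tau/2\}+o(1)}$. Together with (a), this gives the upper bounds in Theorem 2.

### A.3 Three Small Changes in the Law of a Return

We turn to the lower bounds. Fix $\varepsilon>0$ with $(1+\varepsilon)\sin\omega\le\omega$, and put $R=(1+\varepsilon)r^*\log n$. We call the cases S, J, and L according as the first, second, or third term attains the minimum in (5), breaking ties arbitrarily. All statements below are for large $n$.

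In each case we define a number $p_n\le n^{-c}$ and a symmetric signed measure of total mass zero,
$$k=\int\mathcal N(x,a)\,\varpi(dx,da).$$
Here $\varpi$ has total variation at most $2p_n$ and is supported on $\{x^2\le CR,\ c\le a\le2\}$. The function $\mu(\lambda)=\int F_\lambda(x,a)\,\varpi(dx,da)$ will satisfy
$$|\mu(R)|\ge n^ce^{-\gamma R}. \tag{A.5}$$

*Cases S and J.* By Lemma 2(b), there is $x_R\in\mathcal I$ with $|F_R(x_R)|\ge ce^{\theta R}$. Set
$$k=p_n\big\{\tfrac12\mathcal N(x_R,1)+\tfrac12\mathcal N(-x_R,1)-\mathcal N(0,1)\big\},$$
with $p_n=N^{-1/2}n^{-\iota}$ in case S and $p_n=n^{\beta/2-1-\iota}$ in case J. Then $\mu(R)=p_n\{F_R(x_R)-1\}$. So (A.5) holds if $\theta$ is close to $\pi/2$ and $\iota$ is small. In these two cases put $\eta=1/4$.

*Case L.* For small $\eta>0$, define $\theta$ by $\sin\theta=\rho^2(1-2\eta)$, and let $a_0=1-\sin\theta$. The variable $\widetilde G=G\sqrt{\sin\theta/a_0}$ has density proportional to $e^{-2qx^2}$. With $\iota<\kappa$, set
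$$p_n=\mathbb P(\widetilde G\in\mathcal I)\le2e^{-2(\kappa-\iota)R},\qquad \delta=n^{-1/2}e^{(\kappa-2\iota)R}.$$
Since $\kappa<\sin\omega$, our choice of $\varepsilon$ gives
$$\delta\le n^{-c},\qquad np_n\delta^2\to0 . \tag{A.6}$$

Let $v$ vanish outside $\mathcal I$. On $\mathcal I$, let it be the sign of either the real or the imaginary part of $F_R(x,1+\delta)-F_R(x)$. This is an even function. By Lemma 2(b), one of the two choices gives
$$\big|\mathbb E\,v(\widetilde G)\{F_R(\widetilde G,1+\delta)-F_R(\widetilde G)\}\big|\ge c\,\delta e^{(\theta-\kappa-\iota)R}=c\,n^{-1/2}e^{(\theta-3\iota)R}. \tag{A.7}$$
Put $\bar v=\mathbb Ev(\widetilde G)$, so that $|\bar v|\le p_n$, and define
$$k=\tfrac12\,\mathbb E\Big[\{v(\widetilde G)-\bar v\}\big\{\mathcal N(\sqrt{a_0}\,\widetilde G,a_0(1+\delta))-\mathcal N(\sqrt{a_0}\,\widetilde G,a_0)\big\}\Big].$$

The part involving $\bar v$ equals $-\frac12\bar v\{\mathcal N(0,1+a_0\delta)-\mathcal N(0,1)\}$, so $k$ has the required form. That part contributes at most $p_n\delta R\le n^{-1/2}R$ to $|\mu(R)|$, which is negligible beside (A.7). Finally, $(\omega+\gamma)R=\frac12(1+\varepsilon)\log n$. So (A.5) holds once $\eta$, and then $\iota$, are small enough.

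### A.4 The Perturbation of the Density

Write $\Phi_y=\mathcal N(0,e^y)$, and let $k_y$ be the image of $k$ under multiplication by $e^{y/2}$.

**Lemma 4.** There are a constant $H$ and real functions $d$ and $u$, depending on $n$, with the following properties.

(a) $\int d(y)\Phi_y\,dy=\int u(y)k_y\,dy$ and $\int d(y)\,dy=0$.

(b) $\|d\|_\infty+\|u\|_\infty\to0$ and $\|d'\|_\infty+\|u'\|_\infty\le CR$. For $|y|\ge H$, we have $|d(y)|+|u(y)|\le N^{-2}e^{-y^2}$.

(c) $\|d\|_2=\psi((1+2\varepsilon)R)$, and $\varphi\pm d$ are densities satisfying Assumption B.

*Proof.* Let $b_0(y)=e^{-\sigma Ry^2/2}\cos Ry$, so that
$$b_0^*(\lambda)=\sqrt{\frac{\pi}{2\sigma R}}\Big\{e^{-(\lambda-R)^2/(2\sigma R)}+e^{-(\lambda+R)^2/(2\sigma R)}\Big\}.$$
Define $b$ by $b^*=\mu b_0^*$. It is real because $\mu(-\lambda)=\overline{\mu(\lambda)}$ for real $\lambda$. By (A.3), $\mu$ is entire and $|\mu(\lambda)|\le e^{C(R+|\lambda|)}$. We can therefore fix $\sigma>0$ so small that
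$$|b^*(\lambda)|\le e^{-2\pi|\lambda|}\quad\text{for real }\lambda\text{ with }|\lambda|\ge(1+\varepsilon)R . \tag{A.8}$$

Moving the inversion contour to $\operatorname{Im}\lambda=-\sigma Ry$ gives $|b(y)|\le\exp\{CR(1+|y|)-\sigma Ry^2/2\}$. Since $R$ is of order $\log N$, there is a constant $H$ such that
$$|b(y)|+|b_0(y)|\le N^{-2}e^{-\pi R-y^2}\quad\text{for }|y|\ge H .$$
It follows that
$$cR^{-1/2}|\mu(R)|\le|b^*(R)|\le\sqrt{2H}\,\|b\|_2+2N^{-2}e^{-\pi R}.$$
By (A.5), the ratio $\varrho=\psi((1+2\varepsilon)R)/\|b\|_2$ tends to zero. Set $d=\varrho b$ and $u=\varrho b_0$.

The two measures in (a) are symmetric and have no atom at zero. Each integrates $|z|^{2i\lambda}$ to $\chi(\lambda)\mu(\lambda)u^*(\lambda)$, so they coincide. Also $d^*(0)=0$, because $\mu(0)=0$.

By (A.8), $\|d\|_\infty\le C\sqrt R\,\|d\|_2+o(1)$. This tends to zero, using $s>1/2$ under B1. The same argument bounds $d'$, and the remaining claims in (b) are immediate. In particular, $|d|\le\varphi/4$.

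It remains to check that $\|\varphi\pm d\|_{>r}\le\psi(r)$. For $r\ge(1+\varepsilon)R$, (A.8) gives $\|d\|_{>r}\le\psi(r)/2$, which suffices. The same inequality holds whenever $\psi(r)\ge2\|d\|_2$. The remaining values of $r$ tend to infinity uniformly, so $\|\varphi\|_{>r}=o(\psi(r))$ for them. They also satisfy $r<(1+\varepsilon)R$, so $\|d\|_2\le(1-c)\psi(r)$. ∎

### A.5 Two Models

We construct models $\mathbb P^\pm$ with $\alpha=0$ and log-volatility densities $\varphi\pm d$. Two constants remain to be chosen. We fix a large $H'>H+2$ in Section A.6, and after it a small $p>0$.

Take a Poisson process of intensity $p$ on $\mathbb R$, and keep the points that have no other point within distance 7. The retained points have intensity $p'=pe^{-14p}$. Each starts a *sweep*, made of $6n$ *cells* of length $1/n$. Almost surely, cells are not aligned with sampling intervals. Put
$$\bar d=4Hd/p',\qquad \bar u=4Hu/(p'\eta).$$
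Both functions tend to zero uniformly.

Each sweep has its own independent uniform variables $U,U'$ on $[0,1]$. They define the levels $y_l=-H+2H(l-1+U)/n$ for $1\le l\le n$, and $y_*=H'+U'/2$. A sweep has three stages.

1. For $l=1,\dots,n$ in turn, $\log V=y_l$ for $1+I_l$ cells. Given $U$, the $I_l$ are independent Bernoulli variables with means $\{1\pm\bar d(y_l)\}/2$.
2. Next, $\log V=y_*$ for $2n-\sum_lI_l$ cells.
3. For $l=1,\dots,n$ in turn, $\log V=y_l$ for three cells, subject to the modification below.

Step $l$ of stage 3 carries an independent time $t_l$, uniform on its middle cell. The sampling interval containing $t_l$ lies inside the step. Call the step and this interval *active* if the fractional part of $nt_l$ lies in $[1-2\eta,1-\eta]$. Steps are active independently, each with probability $\eta$.

*Case S.* No modification is made.

*Case J.* In an active interval, the price jumps with probability $p_n\{1\mp\bar u(y_l)\}/2$. The jump has a uniformly distributed time, a fair random sign, and absolute size $|x_R|e^{y_l/2}/\sqrt n$.

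*Case L.* In each step a *burst* may occur, which multiplies $V$ by $1+a_0\delta/\eta$ on $[t_l,t_l+\eta/n)$. In an inactive step it occurs independently with probability $p_n/2$. In an active step, let $G$ be the standardized increment of $B$ over the first fraction $1-2\eta$ of the active interval. The burst then occurs with conditional probability
$$\tfrac14\{1_{\mathcal I}(\widetilde G)+p_n\}\mp\tfrac14\bar u(y_l)\{v(\widetilde G)-\bar v\}.$$
This number lies in $[0,1]$, is known at time $t_l$, and has mean $p_n/2$. Given $G$ and the burst indicator, $Z_je^{-y_l/2}$ is normal with mean $\sqrt{a_0}\,\widetilde G$. Its variance is $a_0(1+\delta)$ if there is a burst and $a_0$ otherwise.

In both cases J and L, an active return therefore satisfies
$$\text{law under }\mathbb P^+\ -\ \text{law under }\mathbb P^-=-\bar u(y_l)\,k_{y_l}. \tag{A.9}$$

The sweeps contribute a subdensity $g^\pm_{\rm sw}$ of mass $6p'$ to the law of $\log V_t$. It is at most $Cp$ and has fixed compact support. Stage 1 contributes $\{3p'/(4H)\pm d\}1_{[-H,H]}$. Stage 2 contributes a uniform subdensity of mass $3p'/2\mp\int_{-H}^Hd$. Stage 3 contributes equally in both models. Hence
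$$\|g^+_{\rm sw}-g^-_{\rm sw}-2d\|_1\le CN^{-2}. \tag{A.10}$$

Outside the sweeps, $\log V$ follows an independent background process. This process is redrawn, at the times of a unit-rate Poisson process, from the density $(\varphi\pm d-g^\pm_{\rm sw})/(1-6p')$. For small $p$ this density lies between $0$ and $2\varphi$. The density of $\log V_t$ is then exactly $\varphi\pm d$.

We now verify Assumption A. Let the filtration reveal $B$, $B'$, and $J$ as time passes, and let $\mathcal F_0$ contain all the auxiliary variables that define $V$. Then A3 holds. In case J, the jumps are symmetric and have intensity at most $2np_n$. So $\int|x|^\beta\nu_t(dx)\le Cnp_n(R/n)^{\beta/2}\to0$, and A1 holds.

Given the sweep times, levels, durations, and times $t_l$, the burst indicators are independent with mean $p_n/2$, whichever steps are active. The law of $V$ thus does not involve the sampling grid, and $V$ is stationary. The sweeps have dependence range at most 20, so $\alpha_t^{\rm mix}\le e^{-t}$ for $t>20$. The bound $\varphi\pm d\le2\varphi$ controls $\mathbb E(V_0+V_0^{-1})$.

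Four sources contribute to $\mathbb E(V_{t+h}/V_t-1)^2$.

- The background contributes at most an absolute constant times $h$.
- A stage boundary falls in $(t,t+h]$ with probability at most $4ph$. This contributes at most $Cph$.
- Within stages 1 and 3, the level moves in steps of $2H/n$. Their number in $(t,t+h]$ is at most $nh+1$ and has mean at most $2pnh$. They contribute at most $Cph$.
- Bursts contribute at most $Cnp_n\delta^2h$, which is $o(1)h$ by (A.6).

The constants $C$ here do not depend on $p$. For small $p$, A2 therefore holds with an absolute constant.

### A.6 The Two Models Are Nearly Indistinguishable

The transform $\widehat{\mathcal L}$ is a function of the unordered returns, so it suffices to compare their laws. The next lemma is in the spirit of Roos (2010) and Han and Niles-Weed (2024). The use of common draws to conceal the others follows the "blanket" idea of Balle et al. (2019). Write $\|\cdot\|_1$ for the total variation norm. For a probability measure $P_0$, write $\|\nu\|_0^2=\int(d\nu/dP_0)^2dP_0$.

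**Lemma 5.** Let $Q^\pm$ be the law of an unordered sample of independent variables, one from each of finitely many laws $P_j^\pm$ and $2\ell$ more from $P_0$. Suppose that $\|P_j^\pm\|_0\le C_0$. Put $\Delta_j=P_j^+-P_j^-$, and suppose that $\sum_j\Delta_j=e_1+e_2$, where $e_1$ has mass zero. Then
$$\|Q^+-Q^-\|_1\le\frac{\|e_1\|_0}{\sqrt\ell}+\|e_2\|_1+\frac{2C_0}{\ell}\sum_j\|\Delta_j\|_0 .$$

*Proof.* Write products for symmetrized product measures. This product is commutative, and $\|\cdot\|_1$ is submultiplicative. The measure $\nu P_0^\ell$ has density $(\ell+1)^{-1}\sum_i(d\nu/dP_0)(z_i)$ with respect to $P_0^{\ell+1}$. If $\nu$ has mass zero, a variance bound gives
$$\|\nu P_0^\ell\|_1\le\|\nu\|_0/\sqrt\ell . \tag{A.11}$$
Let $P_j=P_j^-+t\Delta_j$ for $0\le t\le1$. Then
$$\frac d{dt}\prod_jP_j=\Big(\sum_j\Delta_j\Big)\prod_{i\ne1}P_i+\sum_{j\ne1}\Delta_j\,(P_1-P_j)\prod_{i\ne1,j}P_i .$$
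Multiply by $P_0^{2\ell}$. Apply (A.11) to $e_1$, and separately to $\Delta_j$ and $P_1-P_j$. Then integrate over $t$. ∎

We take $P_0=\Phi_{H'}$. For $|y|\le H$ and $(x,a)$ in the support of $\varpi$, consider $\mathcal N(xe^{y/2},ae^y)$ and its derivative in $y$. A Gaussian integration bounds their $\|\cdot\|_0$-norms by $C_{H'}R\exp(CRe^{H-H'})$, with $C$ not depending on $H'$. This is below any prescribed positive power of $n$ when $H'$ is large. We fix $H'$ so that
$$\sup_{|y|\le H}\big(\|k_y\|_0+\|\partial_yk_y\|_0\big)=\begin{cases}o(N^{-1/2})&\text{in case S},\\ o(1)&\text{in cases J and L}.\end{cases} \tag{A.12}$$
The same calculation shows that the laws of active returns have bounded norm. So do $\Phi_{y_l}$ and $\Phi_{y_*}$, the latter because $e^{1/2}<2$.

Condition on the sweep times. With probability at least $1-12p$, neither $0$ nor $T$ lies in a sweep, and we work on this event. By (A.10), the two backgrounds can be coupled to agree on $[0,T]$ with probability $1-o(1)$. Let $m\le T$ be the number of sweeps in $[0,T]$. If $m=0$, there is nothing more to prove.

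Otherwise, condition also on the common background, the variables $U,U',t_l$, and the bursts in inactive steps. We do not condition on the $I_l$. Step $l$ of stage 1 contains exactly $I_l$ complete sampling intervals. Stage 2 contains $n-1+\sum_l(1-I_l)$ of them. An interval that straddles two steps has a variance that does not depend on the $I_l$.

The unordered returns therefore have the law of a pooled sample of the following independent variables:

- for each sweep and each $l$, one draw from $\frac12\{1\pm\bar d(y_l)\}\Phi_{y_l}+\frac12\{1\mp\bar d(y_l)\}\Phi_{y_*}$;
- the active returns;
- for each sweep, $n-1$ draws from $\Phi_{y_*}$;
- further returns whose laws are the same in both models.

Since $\Phi_{y_*}\ge P_0/2$, each draw in the third group may be taken from $P_0$ with probability $1/2$. With probability $1-o(1)$, this supplies at least $2\ell$ draws from $P_0$, where $\ell=\lceil mn/5\rceil$. Adding variables with common laws cannot increase the distance, so we may apply Lemma 5 to the first two groups.

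By (A.9), one sweep contributes to $\sum_j\Delta_j$ the measure
$$\Xi=\sum_l\bar d(y_l)(\Phi_{y_l}-\Phi_{y_*})-\sum_{l\text{ active}}\bar u(y_l)\,k_{y_l},$$
where the second sum is absent in case S. Given the sweep times, these measures are independent. In cases J and L their mean is
$$\frac{2n}{p'}\int_{-H}^H\big\{d(y)(\Phi_y-\mathbb E\Phi_{y_*})-u(y)k_y\big\}\,dy . \tag{A.13}$$
By Lemma 4(a) and (b), this has total variation at most $CnN^{-2}$. Let $e_2$ be $m$ times (A.13), so that $\|e_2\|_1\le C/N$.

In case S, the mean of $\Xi$ has the additional term $(2n/p')\int_{-H}^Hu(y)k_y\,dy$. By (A.12) and $mn\le N$, its sum over the sweeps has $\|\cdot\|_0$-norm $o(\sqrt{mn})$.

Next we bound the fluctuation of $\Xi$. The activity indicators contribute $o(n)$ to its variance in $\|\cdot\|_0$, by (A.12). Once they are averaged out, we are left with Riemann sums of functions that have Lipschitz constant $O(R)$. Each sum lies within $O(R)$ of its mean over $U$. In particular $\sum_l\bar d(y_l)=O(R)$, which controls the term in $\Phi_{y_*}$. Thus $\mathbb E\|\Xi-\mathbb E\Xi\|_0^2=o(n)$.

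It follows that $e_1=\sum_j\Delta_j-e_2$, which has mass zero, satisfies $\mathbb E\|e_1\|_0=o(\sqrt{mn})$. Finally,
$$\ell^{-1}\sum_j\|\Delta_j\|_0\le C\Big(\|\bar d\|_\infty+\sup_{|y|\le H}\|k_y\|_0\Big)\to0 .$$
All these estimates are uniform in $1\le m\le T$. By Lemma 5, the probabilities under $\mathbb P^+$ and $\mathbb P^-$ of any event determined by $\widehat{\mathcal L}$ differ by at most $12p+o(1)$.

The two densities are at distance $2\|d\|_2$. Le Cam's two-point inequality gives
$$\mathcal R_n\ge(1-12p-o(1))\,\psi\big((1+2\varepsilon)(1+\varepsilon)r^*\log n\big).$$
Letting $p\downarrow0$ and then $\varepsilon\downarrow0$ proves the lower bound in Theorem 2(a). It also gives $\mathcal R_n\ge n^{-\gamma r^*-o(1)}$ in (b).

For the remaining term in (b), let $\log V$ be the background process alone, independent of $W$, with densities $\varphi(y)(1\pm c_0T^{-1/2}\sin y)$. For small $c_0$, these models satisfy Assumptions A and B. The path of $V$ on $[0,T]$ involves on average $T+1$ independent draws, so the Kullback–Leibler divergence between the models is at most $Cc_0^2$. The two-point inequality gives $\mathcal R_n\ge cT^{-1/2}$. This completes the proof of Theorem 2. ∎
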